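# Repeat After Me, With Fewer Heads: Two-Layer Transformers Copy Every String in Constant Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Jelassi, Brandfonbrener, Kakade and Malach proved that a two-layer Hard-ALiBi transformer of dimension $O(n\log D)$ copies strings over $D$ letters, provided no $n$-gram repeats. For random strings of length up to $N$, this gives dimension $O(\log N)$. Later constructions handle repetitions by moving to rotary position encodings. We show that the original architecture needs neither the assumption nor the growing dimension: two layers of constant dimension, with no positional encoding, copy every string of length at most $N$. Our construction uses $O(N\log D)$ bits of precision, which we prove optimal for a fixed alphabet.

For random strings, we determine the optimal dimension at every precision $p$ above a polylogarithmic threshold. It is $\Theta(\log(2+\log N/\log p))$. In particular, at polylogarithmic precision the copy length is doubly exponential in the number of heads, using MLPs with $N^{o(1)}$ hidden units. Finally, at the dimension and precision of the original theorem, all strings of length up to $n^3$ can be copied without error.

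## 1 Introduction

Copying is a basic test of how well a sequence model can use its context. Jelassi et al. (2024), henceforth JBKM, used it to separate transformers from state space models. Their transformer has two layers and uses *Hard-ALiBi*, in which the only positional information is that each head sees a window of fixed length. It looks up the last $n$ generated tokens in the prompt and outputs the token that follows them.

Their Theorem 2.3 states that this takes dimension $O(n\log D)$, works for all lengths $2n\le L\le D^n$, and errs with probability at most that of a repeated $n$-gram. Their Corollary 2.5 deduces dimension $O(\log(L/\epsilon)\log D)$ for uniform strings and error $\epsilon$. The theorem places no limit on precision, although they remark that $O(\log\log L)$ bits suffice.

Wen et al. (2026) and Guo et al. (2026) recently removed the assumption on repetitions. Both use rotary encodings, which let the first layer measure the distance to the separator. A Hard-ALiBi head in the first layer only sees whether the separator lies in its window. So these results do not tell us whether the error term and the logarithmic dimension are necessary in the original architecture.

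We show that neither is necessary, and we quantify the precision needed to remove them. The table compares two-layer constructions for lengths up to $N$, with the alphabet and the error fixed.

| | Positional encoding | Strings | Dimension | Precision |
|---|---|---|---|---|
| JBKM | Hard-ALiBi | random | $O(\log N)$ | $O(\log\log N)$ |
| Wen et al. | RoPE | all | $O(1)$ | weights $\mathrm{poly}(N)$ |
| Guo et al. | value rotations | all | $O(\log N/\log\log N)$ | $O(\log\log N)$ |
| Theorem 1 | none | all | $O(1)$ | $O(N)$, optimal |
| Corollary 4 | Hard-ALiBi | random | $O(\log\log N)$, optimal | $\mathrm{polylog}(N)$ |
| Theorem 5 | Hard-ALiBi | all | $O(N^{1/3})$ | $O(\log N)$ |

Corollary 4 uses MLPs with $N^{o(1)}$ hidden units. In Theorems 1 and 5, the number of hidden units is linear in the dimension. A variant of Theorem 1 with one ordinary ALiBi head gives a single model that, in exact arithmetic, copies all strings of all lengths (Theorem 2).

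## 2 Theory: Dimension, Precision and Length

After fixing the model, we present the constructions and then the lower bounds. All proofs are in the appendices.

### 2.1 Setting

Logarithms are in base 2. The *letters* are $1,\dots,D$, where $D\ge2$. The two *markers* are $\langle\mathrm{BOS}\rangle$ and $\langle\mathrm{COPY}\rangle$.

**The copy task.** For a string $x$ of $L$ letters and a step $0\le t<L$, the context is
$$z_0,\dots,z_i=\langle\mathrm{BOS}\rangle,x_1,\dots,x_L,\langle\mathrm{COPY}\rangle,x_1,\dots,x_t,\qquad i=L+1+t.$$
Greedy decoding copies $x$ exactly when the model predicts $x_{t+1}$ on each of these contexts. For a distribution $\mathcal D_L$ on strings of length $L$, we write $\mathrm{err}_{\mathcal D_L}$ for the probability that it does not. As in JBKM's Theorem 2.3, one model must serve a whole range of lengths.

**Transformers.** A head has affine query, key and value maps and a window $m\in\{1,2,\dots\}\cup\{\infty\}$. At position $j$, it applies softmax attention to the positions $k\ge0$ with $j-m<k\le j$. If every window is infinite, the model has *no positional encoding*.

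A block applies its heads in parallel. It then applies an MLP with one hidden layer of ReLUs $\sigma$ to the head outputs and the position's own vector. (In JBKM's notation, a head of window 1 supplies that vector, and a constant coordinate supplies biases.) A depth-2 transformer consists of a token embedding, two blocks, and a linear readout that gives each letter a score.

The *dimension* $W$ bounds the length of the vectors entering and leaving each block. It also bounds the total length of the queries, keys and values of all heads in a block, and hence the number of heads. JBKM's definition does not restrict the *hidden width* of the MLPs. We report it for each construction, and our lower bounds hold for any hidden width.

**Definition (precision).** Let $p$ be a positive integer. A transformer *copies $x$ with precision $p$* if:

1. every embedding entry, every bias, and the $\ell_1$ norm of every row of every weight matrix is at most $2^p$ in absolute value;
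2. at every step, the correct letter outscores all other letters by at least $2^{-p}$.

Such a model still copies $x$ when its activations are rounded to $O(p+\log W)$ bits (Lemma A.1). Sums inside a softmax are taken exactly.

### 2.2 Transformers can copy every string in constant dimension

**Construction: copying by subtraction.** One head averages the tokens from $\langle\mathrm{BOS}\rangle$ onward with weights $1,\mu,\mu^2,\dots$, for a small $\mu$. A second head does the same from $\langle\mathrm{COPY}\rangle$ onward. The second head does not need to know where $\langle\mathrm{COPY}\rangle$ is, because softmax normalization cancels the factor $\mu^{L+1}$. The two averages agree on everything copied so far. The leading term of their difference is therefore the next letter.

**Guarantees.** Repetitions play no role in this argument, so the error term disappears.

**Theorem 1.** *For all $D$ and $N$, there is a depth-2 transformer $\mathcal T$ with no positional encoding and two heads per block that copies every string of length at most $N$ with precision $O(N\log D)$. Its dimension and hidden width are absolute constants. In particular, $\mathrm{err}_{\mathcal D_L}(\mathcal T)=0$ for all $L\le N$ and all $\mathcal D_L$.*

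Taking $N=D^n$ strengthens JBKM's Theorem 2.3: the dimension falls from $O(n\log D)$ to $O(1)$, and the error falls to zero.

As in their theorem, the weights depend on the maximum length. This dependence can be removed with one head that uses the ordinary ALiBi bias (Press et al., 2022), which subtracts a fixed multiple of $j-k$ from the logit.

**Theorem 2.** *For every $D$, there is a single depth-2 transformer of dimension and hidden width $O(\log D)$ that, in exact arithmetic, copies every string of every length. It has one ALiBi head in the first block and one head without positional encoding in the second.*

**Remark.** The queries in these two constructions are constant, so each model can be run as a recurrence on a few real registers. For strings of length $L$, those registers hold $\Omega(L\log D)$ bits, as JBKM's lower bound for state space models requires. The next two constructions use far less precision.

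### 2.3 Transformers can copy random inputs of doubly exponential length

**Construction: hashing with window sums.** A head with a long window can return the sum of the letters in it. On random text, this sum carries a number of bits proportional to the logarithm of the window length. A constant number of windows of length about $B$ therefore nearly identifies a position among $B^2$ positions. We use windows at the scales $B,B^2,B^4,\dots$, each of which becomes usable once enough letters have been generated. Subtraction handles the initial steps.

With so few windows, nearby positions do collide. We show that, with high probability, every set of colliding positions has one of a small number of shapes. A head in the second block computes a fingerprint of the shape, and the last MLP decodes it.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $N\ge4$ and $\epsilon\in(0,1/2)$, and let $p,h$ be integers with*
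$$p\ge\big(\log(ND/\epsilon)\big)^C,\qquad h\ge C\Big(1+\frac{\log(1/\epsilon)}{\log p}\Big)\log\Big(2+\frac{\log N}{\log p}\Big).$$
*Then there is a depth-2 Hard-ALiBi transformer with $O(h+\log D)$ heads, dimension $O(h\log D)$ and hidden width $D\,p^{O(1)}N^{O(1/h)}$ such that, for every $L\le N$, it copies a uniform string of length $L$ with precision $p$, with probability at least $1-\epsilon$.*

For the smallest admissible $p$ we have $\log p\ge\log\log N$, which gives the following.

**Corollary 4.** *Dimension $O\big((\log\log N+\log(1/\epsilon))\log D\big)$ and precision $\mathrm{polylog}(ND/\epsilon)$ suffice for error at most $\epsilon$ on uniform strings of every length $L\le N$. For fixed $D$ and $\epsilon$, the hidden width is $N^{O(1/\log\log N)}$.*

As a function of the length, this dimension is exponentially smaller than the one in JBKM's Corollary 2.5.

### 2.4 Transformers can copy repetitive inputs of cubic length at low precision

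**Construction: retrieving all matches at once.** Using $O(n)$ long windows, the model locates the target within a segment of $n^2$ positions. We divide the segment into $n$ slots of length $n$. Within a slot, all occurrences of the current $2n$-gram except possibly the last are followed by the same letter. A few sums per slot therefore determine the answer, and a single head can collect all of them.

**Theorem 5.** *For all $D$ and $n\ge2$, there is a depth-2 Hard-ALiBi transformer of dimension and hidden width $O(n\log D)$ that copies every string of length at most $n^3$ with precision $O(\log(n\log D))$.*

### 2.5 Two layers cannot copy with much smaller resources

In this subsection, $\mathcal T$ is any depth-2 Hard-ALiBi transformer of dimension $W$ with $H\ge1$ heads in its first block. Its windows are arbitrary.

**Theorem 6.** *If $\mathcal T$ copies every string in $\{1,2\}^L$ with precision $p$, for all $L\le N$, then*
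$$N=O\big(H^3W(p+\log W)\big).$$

Constant dimension thus requires precision $\Omega(N)$, so Theorem 1 is optimal for fixed $D$. The theorem also shows that JBKM's error term cannot be removed while both dimension and precision stay polylogarithmic. For fixed $D$, the length in Theorem 5 cannot exceed $O(n^4\log n)$.

**Theorem 7.** *For every $D$ there is a constant $C_D$ with the following property. Suppose that, for every $L\le N$, the model $\mathcal T$ copies a uniform string of length $L$ with precision $p$, with probability at least $3/4$. Then*
$$\log N\le C_D^{\,H}\log(2Wp).$$

Since $H\le W$, this gives $\log N/\log p\le C_D^W(2+\log W)$ for $p\ge2$. Together with Theorem 3, it determines the optimal dimension.

**Corollary 8.** *Fix $D$ and $\epsilon\in(0,1/4]$, and let $p\ge(\log(ND/\epsilon))^C$. Among depth-2 Hard-ALiBi transformers that copy uniform strings of every length $L\le N$ with precision $p$ and probability at least $1-\epsilon$, the least dimension is*
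$$\Theta\Big(\log\Big(2+\frac{\log N}{\log p}\Big)\Big).$$

**Remark.** One block does not suffice at any precision unless it has $N-1$ heads. Indeed, the prompts $121\cdots1$ and $211\cdots1$ of length $L$ give the same first prediction unless some head has window exactly $L$. This holds for each $2\le L\le N$.

## 3 Related Work

The model, the task, and the recovery of a token from the difference of two window averages are due to JBKM. The closest later constructions use stronger positional encodings. Wen et al. (2026, Theorem 3.2) copy all binary strings of length $O(\rho^2/\log\rho)$ with a two-layer RoPE model of constant dimension and parameter norm $\rho$. Guo et al. (2026) copy all strings, and also stop correctly, by rotating values with prime periods. Both need much less precision than Theorem 1. By Theorem 6, no two-layer Hard-ALiBi model can match them in both dimension and precision.

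Guo et al. also prove an impossibility result under sequentially rounded summation. For models of constant depth without positional encoding, it shows that about $\log N$ bits are needed to stop correctly, at any width. Theorem 6 uses a different notion of precision and does not involve stopping. It gives a linear bound at depth two and constant dimension. Huang et al. (2025) show that their Limit Transformers cannot copy arbitrary strings. This is consistent with Theorem 2, whose margin tends to zero with the length.

Several of our tools are known. Kazemnejad et al. (2023) recover positions by attending to the first token. Siegelmann and Sontag (1995) store strings in the digits of a real number. Rajaraman et al. (2024) and Ekbote et al. (2025) hash $k$-grams using geometric attention weights from relative positional encodings. Polynomial fingerprints are in the spirit of Karp and Rabin (1987), and the periodicity claim behind Theorem 5 is an elementary relative of the theorem of Fine and Wilf (1965).

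Our lower bounds split a softmax between two parties, as Sanford, Hsu and Telgarsky (2023; 2024) do for one layer. Chen, Peng and Wu (2024) prove multi-layer lower bounds for a composition task. Decoding a string one symbol at a time from a single message is the standard augmented indexing argument (see Miltersen et al., 1998). What we add is a choice of lengths, adapted to the windows, that hides the separator from the query.

## 4 Discussion

Two Hard-ALiBi layers can copy much more than $n$-gram matching suggests. With unrestricted precision, constant dimension suffices for every string. With polylogarithmic precision, random strings need dimension $\Theta(\log\log N)$, while worst-case strings need polynomial dimension.

Three questions remain open. At logarithmic precision, we only locate the worst-case dimension between $(N/\log N)^{1/4}$ and $N^{1/3}$. We do not know whether Corollary 4 holds with polylogarithmic hidden width; as proved, it reduces heads and dimension but uses more parameters than JBKM's construction. Finally, our results concern representation, and we have not studied whether training finds these solutions.

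## A Proofs – Upper Bounds

Let $d=\lceil\log D\rceil$, and let $\mathrm{bit}_b(a)$ be the $b$-th bit of $a-1$. Define $E(a)\in\{0,1\}^{2d}$ by $E_{b,v}(a)=\mathbf 1\{\mathrm{bit}_b(a)=v\}$. Both $E$ and $\mathrm{bit}_b$ are zero on markers. Every embedding below includes the indicators of the two markers. An MLP passes a number through unchanged using $u=\sigma(u)-\sigma(-u)$.

### A.1 Technical Lemmas

**Lemma A.1.** *Suppose a depth-2 transformer of dimension $W$ satisfies condition 1 in the definition of precision. Then its activations and logits are bounded by $(2^pW)^{O(1)}$. Changing each activation by at most $\delta\le1$ changes the scores by at most $(2^pW)^{O(1)}\delta$.*

*Proof.* Work in the maximum norm. Each affine map is $2^p$-Lipschitz and has bias at most $2^p$, and $\sigma$ is 1-Lipschitz. A logit is an inner product of two bounded vectors of length at most $W$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, and a head returns a convex combination of its values. The network composes a constant number of these operations. ∎

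We describe the constructions using two kinds of *ideal head*. Each has a *penalty* $f(i,j)=\langle q_i,k_j\rangle$, where $q$ and $k$ are affine maps and $f$ is integer-valued on the contexts considered.

- A **selection head** applies softmax attention, with its own separate logits, only to the positions of least penalty in its window.
- A **sum head** has an infinite window and $f\ge0$. It returns the sum of the values $v_j$ over $1\le j\le i$ with $f(i,j)=0$.

Penalties and logits are zero unless specified. An ordinary head is a selection head with zero penalty.

**Lemma A.2.** *Consider a depth-2 network of ideal heads whose dimension $W$ and context lengths are at most $2^p$. There is an ordinary transformer that copies with precision $O(p)$ every string that the network copies with precision $p$. It has the same number of heads, the same windows, dimension $O(W)$, and at most one more hidden unit.*

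*Proof.* All ideal activations and logits are bounded by $2^{O(p)}$. Let $\Gamma=2^{cp}$, where $c$ is a large constant.

For a selection head, subtract $\Gamma f$ from its logits. The positions that do not minimize $f$ then have total weight at most $2^p\exp(2^{O(p)}-\Gamma)$.

For a sum head, give each position $j\ge1$ logit $-\Gamma f(i,j)$ and value $\Gamma v_j$. Give position 0 logit $\ln\Gamma$ and value 0. This is possible because $k_0$ and $v_0$ are constants, which can be cancelled using the $\langle\mathrm{BOS}\rangle$ indicator. One hidden unit passes that indicator to the second block. The head returns
$$\frac{\Gamma\sum_{j\ge1}e^{-\Gamma f(i,j)}v_j}{\Gamma+\sum_{j\ge1}e^{-\Gamma f(i,j)}},$$
which is within $2^{O(p)}/\Gamma$ of the ideal output.

First replace the heads of the second block, choosing $c$ so that the scores move by at most $2^{-p}/8$. The new block has weights $2^{O(p)}$. As in Lemma A.1, the scores are now $2^{O(p)}$-Lipschitz in the outputs of the first-block heads, within distance 1 of their ideal values. Replace those heads using a larger constant $c$, so that the scores again move by at most $2^{-p}/8$. A margin of $2^{-p-1}$ remains. ∎

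We will use the following quantities without further comment.

- In the first block, a sum head with value 1 returns the position $j$.
- In the first block, a selection head returns the indicator that its window contains a token from a given set. Its value is the indicator of the set, and its penalty is one minus that value. This gives $\mathbf 1\{j>L\}$, and hence the *prompt indicator* $I_j=\mathbf 1\{1\le j\le L\}$.
- In the second block, a selection head retrieves the position $L+1$ of $\langle\mathrm{COPY}\rangle$. So $t=i-(L+1)$ is an affine function of the inputs of the last MLP.

### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\Psi(a)=(\cos\frac{2\pi a}{D},\sin\frac{2\pi a}D)$ for letters, and let $\Psi=0$ on markers. For distinct letters,
$$\langle\Psi(a),\Psi(a')\rangle\le1-2\sin^2(\pi/D)\le1-8/D^2.$$
Set $\mu=1/(2D^2)$ and
$$Z_k=\sum_{j=0}^k\mu^j,\qquad \Phi_k=\frac1{Z_k}\sum_{j=0}^k\mu^j\Psi(z_j).$$

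The first block uses two heads to output $j$, $\mathbf 1\{j>L\}$ and $\Psi(z_j)$. Both heads of the second block have logit $j\ln\mu$ and value $\Psi(z_j)$. The first has no penalty and returns $\Phi_i$. The second has penalty $\mathbf 1\{j\le L\}$. Since $\Psi(z_{L+1+s})=\Psi(z_s)$ for $0\le s\le t$, it returns
$$\frac{\sum_{s=0}^t\mu^{L+1+s}\Psi(z_{L+1+s})}{\sum_{s=0}^t\mu^{L+1+s}}=\Phi_t.$$
The score of letter $a$ is $\langle\Psi(a),\Phi_i-\Phi_t\rangle$.

**Claim:** At step $t$, the letter $x_{t+1}$ wins by at least $\mu^{t+2}$.

**Proof:** We have $\sum_{j\le t}\mu^j(\Psi(z_j)-\Phi_t)=0$, and $z_{t+1}=x_{t+1}$ because $t<L$. Therefore
$$\Phi_i-\Phi_t=\frac1{Z_i}\sum_{j=t+1}^i\mu^j\big(\Psi(z_j)-\Phi_t\big)=\frac{\mu^{t+1}}{Z_i}\big(\Psi(x_{t+1})+e\big),$$
where $\|e\|_2\le\|\Phi_t\|_2+2\mu/(1-\mu)$. Since $\Psi(z_0)=0$, we have $\|\Phi_t\|_2\le\mu/(1-\mu)$, and so $\|e\|_2\le4\mu$. Using $Z_i\le2$, the margin is at least
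$$\frac{\mu^{t+1}}2\Big(\frac8{D^2}-8\mu\Big)=4\mu^{t+2}.$$

By the claim, the ideal network has precision $O(N\log D)$. Lemma A.2 completes the proof. ∎

*Proof of Theorem 2.* Let $\mu=1/(d+2)$. The first head has ALiBi slope $\ln(1/\mu)$. Its content logit is $\ln\frac1{1-\mu}$ on $\langle\mathrm{BOS}\rangle$ and 0 elsewhere. Its softmax denominator at position $j$ is
$$\frac{\mu^j}{1-\mu}+\sum_{k=1}^j\mu^{j-k}=\frac1{1-\mu}.$$
So $\langle\mathrm{BOS}\rangle$ has weight $\mu^j$, and for $j>L$ the token $\langle\mathrm{COPY}\rangle$ has weight $(1-\mu)\mu^{j-L-1}$. With scaled marker indicators as values, the head returns exactly
$$\alpha_j=\mu^j,\qquad\beta_j=\mu^{j-L-1}\mathbf 1\{j>L\}.$$

For $e\in\{0,1\}$ and $\alpha\in[0,1]$ we have $e\alpha=\sigma(\alpha+e-1)$. Hence the MLP can output $(\alpha_j-\beta_j)E(z_j)$. The second head averages these vectors uniformly and obtains
$$\frac1{i+1}\sum_{j=t+1}^i\mu^jE(z_j).$$
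Score each letter $a$ by the inner product of this vector with $E(a)$. Inner products of codes lie in $[0,d]$, and they are at most $d-1$ for distinct letters. So $x_{t+1}$ wins by at least $\frac{\mu^{t+1}}{i+1}\big(1-\frac{d\mu}{1-\mu}\big)>0$. ∎

### A.3 Proof of Theorem 3

**Parameters.** Let $\Lambda=\log(ND/\epsilon)$, and set
$$B=\lceil p^{1/4}\rceil,\qquad g=24+\Big\lceil\frac{4\log(8/\epsilon)}{\log B}\Big\rceil.$$
We may assume $h=O(C\Lambda^2)$, since increasing an admissible $h$ beyond $\log N$ does not strengthen the statement. For large $C$ we then have $g\le h\le B$.

Let $B_\ell=B^{2^\ell}$. Let $\lambda\ge0$ be least with $B_\lambda\ge N^{8/h}$, and put $R=B_\lambda$. Then
$$R\le\max(B,N^{16/h}),\qquad\lambda=O\big(\log(2+\log N/\log p)\big).$$
Put $h_\ell=g$ for $\ell<\lambda$, and $h_\lambda=h$. The set of windows
$$M=\{rB_\ell:\ 0\le\ell\le\lambda,\ 1\le r\le h_\ell\}$$
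has size at most $g\lambda+h=O(h)$. Let $T=h_0B\le B^2$.

For $0\le s<L$, define the *signature* $\mathrm{sig}(s)\in\mathbb Z^M$ by
$$\mathrm{sig}(s)_w=\begin{cases}x_{s-w+1}+\dots+x_s&w\le s,\\0&w>s.\end{cases}$$

For a nonempty finite set $A\subset\mathbb Z$ with consecutive gaps $\delta_1,\delta_2,\dots$, define $\Pi(A)=\prod_k(1+\delta_k)$. Then $\Pi(A)$ exceeds the diameter of $A$, and $|A|\le1+\log\Pi(A)$. Passing to a subset does not increase $\Pi$. Summing over all sets up to translation gives
$$\sum_A\Pi(A)^{-2}=\sum_{k\ge0}(\pi^2/6-1)^k<3.\tag{1}$$

**Lemma A.3.** *With probability at least $1-\epsilon$, for every $T\le t<L$, the set $S(t)=\{0\le s<L:\mathrm{sig}(s)=\mathrm{sig}(t)\}$ satisfies $\Pi(S(t))\le R$.*

*Proof.* We use the theorem of Erdős (1945): a sum of $\delta$ nonzero reals with independent uniform signs takes any given value with probability at most $2^{-\delta}\binom{\delta}{\lfloor\delta/2\rfloor}\le(1+\delta)^{-1/2}$. A uniform letter can be drawn by choosing a uniform pair of distinct letters and then one of the two. Conditioning on the pairs shows that the same bound holds for a sum of $\delta$ uniform letters.

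The *level* of an index $s\ge T$ is the largest $\ell$ with $h_\ell B_\ell\le s$. Letters are positive, so the signature reveals which windows are at most $s$. Hence all members of $S(t)$ have the same level as $t$.

There are at most $B_\ell^{h_\ell/8}$ indices of level $\ell$. For $\ell=\lambda$, this follows from the choice of $\lambda$. For $\ell<\lambda$, it follows from $h_{\ell+1}B_{\ell+1}\le B_\ell^3$ and $g\ge24$. Fix a level, and abbreviate $b=B_\ell$ and $k=h_\ell$.

*Distant collisions.* Let $s,s'$ have this level, with $s'-s\ge b$. If their signatures agree, then for $r=1,\dots,k$ the letter sums on the intervals
$$(s-rb,\ s-(r-1)b]\qquad\text{and}\qquad(s'-rb,\ s'-(r-1)b]$$
agree. The first interval lies entirely before the second, and the second intervals are disjoint for different $r$. Reveal the letters from left to right. Each equality has conditional probability at most $b^{-1/2}$, so all of them hold with probability at most $b^{-k/2}$. A union bound over pairs gives $b^{-k/4}$.

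*Nearby collisions.* Let $A$ be a set of indices of this level with diameter less than $b$. Suppose their signatures agree. Then for all consecutive $s<s'$ in $A$ and all $r=1,\dots,k$, the sum on $(s-rb,s'-rb]$ equals the sum on $(s,s']$. These intervals are pairwise disjoint as the pair and $r=0,\dots,k$ vary. Conditioning on the intervals with $r=0$ bounds the probability by $\Pi(A)^{-k/2}$. By (1), the union bound over all such sets with $\Pi(A)>b$ is at most
$$b^{k/8}\cdot3b^{2-k/2}\le3b^{-k/4}.$$

Outside these two events, every class $S(t)$ at this level has $\Pi(S(t))\le b\le R$. The total failure probability is at most $\sum_\ell4B_\ell^{-g/4}\le8B^{-g/4}\le\epsilon$. ∎

Let $\mathcal A$ be the family of nonempty sets $A\subset[-R,R]\cap\mathbb Z$ with $\Pi(A)\le R$. By (1), $|\mathcal A|\le3R^2(2R+1)$.

**Lemma A.4.** *There is $\theta\in(1,2)$ such that the numbers*
$$\varphi(A)=\frac{\sum_{a\in A}a\theta^a}{\sum_{a\in A}\theta^a},\qquad A\in\mathcal A,$$
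*are pairwise at distance at least $2^{-O(\log^5R)}$.*

*Proof.* Let $k=1+\lfloor\log R\rfloor$, which bounds $|A|$. Set $\eta=(8k^2(4R)^{k^2+1})^{-1}$ and $\theta=1+\eta$. Write $Q_A(y)=\sum_{a\in A}y^a$. For $A\ne A'$,
$$\varphi(A)-\varphi(A')=\frac{P(\theta)}{\theta^{2R}Q_A(\theta)Q_{A'}(\theta)},\qquad P(y)=\sum_{a\in A,\,a'\in A'}(a-a')\,y^{a+a'+2R}.$$
If $P$ were identically zero, then $Q_A/Q_{A'}$ would have zero derivative, which forces $A=A'$. So $P$ is a nonzero integer polynomial. It has degree at most $4R$, at most $k^2$ terms, and coefficients of total absolute value at most $2Rk^2$.

Expand $P(1+y)=\sum_mc_my^m$. The $c_m$ are integers with $|c_m|\le2Rk^2(4R)^m$. Let $c_{m_0}$ be the first nonzero one. Then $m_0<k^2$, since otherwise the nonzero coefficients of $P$ would solve a nonsingular homogeneous Vandermonde system. Moreover,
$$\sum_{m>m_0}|c_m|\eta^m\le4Rk^2(4R\eta)^{m_0+1}\le\eta^{m_0}/8.$$
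Thus $|P(\theta)|\ge\eta^{k^2}/2$. The denominator is at most $k^2\theta^{4R}\le2k^2$. Finally, $\eta^{k^2}/(4k^2)=2^{-O(\log^5R)}$. ∎

*Proof of Theorem 3.* We build an ideal network that is correct on the event of Lemma A.3.

**First block.** Let $\nu(z)=z$ on letters and $\nu(z)=0$ on markers. A uniform head with window $w$ returns the average $\bar\nu_w$ of $\nu$ and the fraction $\rho_w$ of markers in the window. A truncated window contains $\langle\mathrm{BOS}\rangle$. So either the window consists of $w$ letters, or $\rho_w\ge1/w$. For $w\in M$, the MLP computes the integers
$$q_w(j)=\sigma\big(w\bar\nu_w-Dw^2\rho_w\big),\qquad k_w(j)=\sigma\big((w+1)\bar\nu_{w+1}-\nu(z_j)-D(w+1)^2\rho_{w+1}\big).$$
Then $q(i)=\mathrm{sig}(t)$, and $k(s+1)=\mathrm{sig}(s)$ for $0\le s<L$.

The same hidden layer computes $k_w(j)^2$ as $\sigma(u)+2\sum_{r=1}^{Dw}\sigma(u-r)$, where $u$ is the argument of $\sigma$ in $k_w$. It also computes $\min(q_T(j),1)$ with two ReLUs. At position $i$, this last quantity equals $\chi=\mathbf 1\{t\ge T\}$.

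**Second block.** For each bit $b$, use a selection head with logit $j\ln\theta$, value $(j,\mathrm{bit}_b(z_j))$ and penalty
$$2\|q(i)-k(j)\|_2^2+2(1-I_j)+1-\mathrm{bit}_b(z_j).$$
The term $2\|q(i)\|_2^2$ does not affect the minimizers and can be dropped. What remains has the required bilinear form.

Let $S_b=\{s\in S(t):\mathrm{bit}_b(x_{s+1})=1\}$. The displayed penalty is 0 at positions $s+1$ with $s\in S_b$, is 1 for the other $s\in S(t)$, and is at least 2 elsewhere. Since $t\in S(t)$, the head returns a pair $(G_b,e_b)$ with $e_b=\mathbf 1\{S_b\ne\emptyset\}$. If $e_b=1$, then $G_b-t-1=\varphi(S_b-t)$. If also $t\ge T$, then $S_b-t\in\mathcal A$ by Lemma A.3.

Let $F$ be the piecewise linear interpolant that satisfies $F(\varphi(A))=\mathbf 1\{0\in A\}$ for $A\in\mathcal A$ and vanishes outside $(-R-1,R+1)$. By Lemma A.4, it is a combination of $O(R^3)$ ReLUs with coefficients $2^{O(\log^5R)}$. The last MLP computes
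$$y_b=F\big(G_b-t-1+(N+R+1)(2-e_b-\chi)\big).$$
Then $y_b=\mathrm{bit}_b(x_{t+1})$ when $t\ge T$, and $y_b=0$ when $t<T$.

Add the two second-block heads from Theorem 1, and give letter $a$ the score
$$3\sum_{b=1}^d\big(2\,\mathrm{bit}_b(a)-1\big)(2y_b-\chi)+\langle\Psi(a),\Phi_i-\Phi_t\rangle.$$
For $t<T$, the first term vanishes, and the claim in Theorem 1 gives margin at least $\mu^{T+1}$. For $t\ge T$, the first term gives margin at least 6, and the second changes it by at most 4.

**Size.** There are $O(h+d)$ heads, the dimension is $O(hd)$, and the hidden width is $O(Dh^2R+dR^3)$. After applying Lemma A.2, the precision is
$$O(T\log D+\log^5R+\log N)=O\big(\sqrt p\,\Lambda+(\Lambda+\log p)^5\big).$$
This is at most $p$ when $C$ is large enough. ∎

### A.4 Proof of Theorem 5

For $0\le s<L\le n^3$, define the *offset* $o(s)=s\bmod n^2$ and the *slot* $\gamma(s)=\lfloor o(s)/n\rfloor$. Pad $x$ on the left with blanks whose code is $E=0$, and define the binary vector
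$$\kappa(s)=\big(E(x_{s-2n+1}),\dots,E(x_s),\ \mathbf 1\{s\ge n^2\},\dots,\mathbf 1\{s\ge(n-1)n^2\}\big).$$
Let $S_g=\{0\le s<L:\kappa(s)=\kappa(t),\ \gamma(s)=g\}$.

**Claim:** The letter $x_{s+1}$ is the same for all $s\in S_g$ except possibly the largest.

**Proof:** Let $s^*$ be the largest member, and let $w_1\cdots w_{2n}$ be the common padded $2n$-gram. Any other member has the form $s=s^*-q$ with $1\le q<n$. The occurrences at $s$ and $s^*$ overlap, so $q$ is a period of $w$ and $x_{s+1}=w_{2n+1-q}$. For two such periods $q$ and $q'$,
$$w_{2n+1-q}=w_{2n+1-q-q'}=w_{2n+1-q'}.$$

**First block.** Let $\bar E_w$ be the uniform average of $E$ over window $w$, for $w\le2n+1$, and put $\bar E_0=0$. Let $\xi_w$ indicate that window $w$ contains a marker. We compute $\xi_w$ for $w\le2n+1$ and for $w\in\{rn^2,rn^2+1\}$ with $1\le r<n$. For $0\le r\le2n$, the vector
$$\sigma\big((r+1)\bar E_{r+1}-r\bar E_r-(r+1)\xi_{r+1}\mathbf 1\big)$$
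equals $E(z_{j-r})$ if there is no marker in $[j-r,j]$, and equals zero otherwise.

At position $i$, the lags $0,\dots,2n-1$ and the bits $1-\xi_{rn^2}$ form $\kappa(t)$. We use them as the query. At a prompt position $j=s+1$, the lags $1,\dots,2n$ and the bits $1-\xi_{rn^2+1}$ form $\kappa(s)$. We use them as the key.

At a prompt position, $o(s)=j-1-n^2\sum_r(1-\xi_{rn^2+1})$ is affine in the head outputs. For each slot $g$, bit $b$ and $v\in\{0,1\}$, put $Y=o(s)+n^2(1-E_{b,v}(z_j))$. The MLP outputs
$$\mathbf 1\{gn\le Y<gn+n\}\qquad\text{and}\qquad Y\cdot\mathbf 1\{gn\le Y<gn+n\}.$$
On integers, each of these is a combination of four ReLUs.

**Second block.** Use a sum head with these outputs as values. Its penalty is $1-I_j$ plus the Hamming distance between the query and the key. This has the required bilinear form because both vectors are binary. For every $g,b,v$, the head returns the number $c_v$ of indices $s\in S_g$ with $\mathrm{bit}_b(x_{s+1})=v$, together with the sum $u_v$ of their offsets.

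Fix $b$ and take $g=\gamma(t)$, so that $t\in S_g$. Define
$$V_b=\sum_{v\in\{0,1\}}(2v-1)\Big(2\cdot\mathbf 1\{c_v=1,\ u_v=o(t)\}-\mathbf 1\{c_v=1\}-\mathbf 1\{c_v=0\}\Big).$$
If $c_v\ge2$, the bracket is zero. If $c_v\le1$, it equals $1$ when $\mathrm{bit}_b(x_{t+1})=v$ and $-1$ otherwise. By the claim, $\min(c_0,c_1)\le1$. Hence $V_b$ is a nonzero integer with the sign of $2\,\mathrm{bit}_b(x_{t+1})-1$.

To compute $V_b$ in one hidden layer, sum over all $g$ and add the condition $\gamma(t)=g$ to each indicator. Every indicator then has the form $\mathbf 1\{\gamma(t)=g,\ e_1=e_2=0\}$. Here $e_1\in\{c_v,c_v-1\}$ satisfies $|e_1|\le n$, and $e_2\in\{0,u_v-o(t)\}$. The condition is equivalent to
$$gn\le o(t)+n^2\big(e_1+(n+1)e_2\big)<gn+n.$$
The middle expression is an integer. It is affine in the MLP's inputs, because $o(t)=t-n^2\sum_r\mathbf 1\{t\ge rn^2\}$. So each indicator takes four ReLUs.

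Give letter $a$ the score $\sum_b(2\,\mathrm{bit}_b(a)-1)V_b$. The correct letter wins by at least 2. The dimension and hidden width are $O(nd)$, and the weights and context lengths are polynomial in $nd$. Lemma A.2 completes the proof. ∎

## B Proofs – Lower Bounds

### B.1 Technical Lemma

Let $P(j)$ be the token histogram of $z_0,\dots,z_j$, with $P(j)=0$ for $j<0$. A first-block head depends only on the current token and the histogram of its window. So the first-block output $y_j$ is a function of $P(j)$, $P(j-1)$, and $P(j-w)$ for the finite first-block windows $w$.

**Lemma B.1.** *Fix $i$ and $J\subset\{0,\dots,i\}$. There is a summary of $O(W(p+\log W))$ bits, computed from $y_i$ and $(y_j)_{j\in J}$, with the following property. Whenever a letter wins at position $i$ by at least $2^{-p}$, it can be recovered from the summary, $y_i$ and $(y_j)_{j\notin J}$.*

*Proof.* For each second-block head, let $J'$ be the intersection of $J$ with its window. If $J'$ is nonempty, let $l_j$ and $v_j$ be the logits and values, and record
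$$\bar l=\ln\Big(\frac1{|J'|}\sum_{j\in J'}e^{l_j}\Big),\qquad\bar v=\frac{\sum_{j\in J'}e^{l_j}v_j}{\sum_{j\in J'}e^{l_j}}.$$
Replacing $J'$ by a single position with logit $\bar l+\ln|J'|$ and value $\bar v$ leaves the output of the head unchanged.

We have recorded $O(W)$ numbers, each bounded by $(2^pW)^{O(1)}$. By the estimates in Lemma A.1, rounding each to $O(p+\log W)$ bits moves every score by less than $2^{-p}/2$. ∎

### B.2 Proof of Theorem 6

We vary the length and the step together, so that the current position and its query stay fixed while the target moves.

**Choosing the lengths.** Let $M$ consist of $0$, $1$ and the finite first-block windows, and put $k=H+2\ge|M|$. We may assume $N\ge400k^2$. Set $m=2\lfloor N/(400k^2)\rfloor$.

At most $k^2(2m+1)\le N/80$ even integers lie within distance $2m$ of the difference set $M-M$. The interval $[N/4,N/2]$ contains at least $N/9$ even integers. So we can choose even $A$ and $A'$ in this interval such that each of $A$, $A'$ and $A+A'$ is at distance more than $2m$ from $M-M$.

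Choose $U\subset\{0,2,\dots,m-2\}$ greedily from the left so that $e-e'-1\notin M$ for all $e>e'$ in $U$. Each choice excludes at most $k$ later elements. Hence
$$|U|\ge\frac m{2(k+1)}=\Omega(N/H^3).$$

**The inputs.** Given $u\in\{0,1\}^U$, start from $1212\cdots$ and swap the letters at positions $A+e+1$ and $A+e+2$ whenever $u_e=1$. For a target $e\in U$, let $x$ be the prefix of length $L=A+A'-e\le N$, and consider step $t=A+e<L$. The current position $i=2A+A'+1$ does not depend on $e$. The correct next letter reveals $u_e$.

Define
$$Z_1=[A,A+m],\qquad Z_2=[A+A'-m,A+A'],$$
$$Z_3=\{i-(e_1-e_2-1):e_1>e_2\text{ in }U\}\subset[i-m,i].$$
A swap changes the prefix histogram only at the first of its two positions. Also, $L$ is even. So for $j>A+A'$ outside $Z_3$, the histogram $P(j)$ consists of the two markers, $\lceil(j-1)/2\rceil$ ones and $\lfloor(j-1)/2\rfloor$ twos. It follows that:

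- for $j\in Z_1$, the histogram $P(j)$ depends only on $u$;
- for $j\in Z_2\cup Z_3$, it depends only on $e$ and $(u_{e'})_{e'<e}$;
- for all other $j\le i$, it is constant.

**Separating the dependencies.** The sets $Z_2-Z_1$, $[i-m,i]-Z_1$ and $[i-m,i]-Z_2$ lie within distance $2m$ of $A'$, $A+A'$ and $A$, respectively. So they are disjoint from $M-M$.

Let $J=(Z_1+M)\cap[0,i]$. If $j\in J$, then $j-M$ misses $Z_2\cup Z_3$, so $y_j$ depends only on $u$. If $j\notin J$, then $y_j$ depends only on $e$ and $(u_{e'})_{e'<e}$. Finally, $i-M$ misses $Z_1\cup Z_2$ because $M\subset M-M$, and it misses $Z_3$ by the choice of $U$. So $y_i$ is constant.

The summary of $J$ from Lemma B.1 is therefore a function of $u$ alone. From it we can recover the bits $u_e$ one at a time, in increasing order of $e$. Hence $|U|=O(W(p+\log W))$, which proves the theorem. ∎

### B.3 Proof of Theorem 7

Let $m_1\le\dots\le m_H$ be the first-block windows, and put $m_0=1$ and $m_{H+1}=\infty$. Whenever $m_r$ is finite, define
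$$X_r=2Wp\prod_{s=0}^r(m_s+1).$$

**Claim:** There is an integer $c=c(D)$ such that $\min(m_{r+1},N)\le X_r^c$ whenever $m_r$ is finite.

The claim implies the theorem. As long as $N>X_r^c$, it gives $m_{r+1}\le X_r^c$, and hence $X_{r+1}\le X_r^{c+2}$. Since $m_{H+1}=\infty$, some $r\le H$ satisfies
$$N\le X_r^c\le(4Wp)^{c(c+2)^H}.$$

**Proof:** Write $X=X_r\ge4$, $K=X^{c'}$ and $i=X^c$. We choose the integer $c'=c'(D)$ below, and then choose $c$ so that $i-2K\ge400DK^2$. Suppose that $m_{r+1}>i$ and $N>i$. Then, at all positions up to $i$, every window after the $r$-th covers the whole prefix.

For $0\le t<K$, consider step $t$ on a uniform string $x=(u,v)$ of length $i-1-t$, where $|u|=K$. The current position is $i$ for every $t$. Let $G$ be the histogram of the $i-1$ letters in the context.

*The histogram $G$ reveals almost nothing about $u$.* Let $\rho_n$ be the law of the histogram of $n$ uniform letters. If one of the letters is fixed to be $a$, the resulting law has density $DG_a/n$ with respect to $\rho_n$. Its total variation distance from $\rho_n$ is therefore
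$$\tfrac12\,\mathbb E_{\rho_n}\big|DG_a/n-1\big|\le\tfrac12\sqrt{D/n}.$$
Given $u$, the context has at most $2K$ fixed letters and $|v|\ge400DK^2$ uniform ones. Replace the fixed letters by uniform ones, one at a time. This shows that the law of $G$ given $u$ is within distance $K\sqrt{D/|v|}\le1/20$ of $\rho_{i-1}$.

*A short message.* The vector $y_i$ is determined by $G$ and the *local view*, by which we mean the histograms of the windows $m_0,\dots,m_r$ at position $i$. There are at most $X^{D+2}$ local views.

Take $J=\{0,\dots,K\}$, so that $(y_j)_{j\in J}$ depends only on $u$. Let the message $\mathsf m(u,G)$ list the summary from Lemma B.1 for every local view, with a dummy entry for views that are incompatible with $G$. Append the histogram of $u$ and its last $m_r$ letters. The message does not depend on $t$. Its length is
$$O\big(X^{D+4}+D\log(K+1)+X\log D\big),$$
which is less than $K/10$ when $c'$ is large enough.

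*Decoding.* Now draw $G\sim\rho_{i-1}$ independently of $u$. Given $G$, $\mathsf m(u,G)$ and $u_1,\dots,u_t$, sample $v$ uniformly among the strings with histogram
$$G-\mathrm{hist}(u)-\mathrm{hist}(u_1,\dots,u_t).$$
If there is no such string, guess arbitrarily. This sampling rule is the true conditional law of $v$ given $u$ and $G$. So $(u,v)$ is within total variation distance $1/20$ of uniform.

The available data determine $y_j$ for every $K<j\le i$, and they determine the local view. By Lemma B.1, we recover $u_{t+1}$ whenever $\mathcal T$ copies $(u,v)$ with precision $p$. This happens with probability at least $3/4-1/20=0.7$.

Write $\mathsf H$ for entropy and $h_2$ for the binary entropy function. Fano's inequality gives
$$\mathsf H(u_{t+1}\mid G,\mathsf m,u_1,\dots,u_t)\le h_2(0.3)+0.3\log(D-1)\le0.9\log D.$$
Summing over $t<K$ yields
$$K\log D=\mathsf H(u\mid G)\le|\mathsf m|+0.9K\log D.$$
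So $|\mathsf m|\ge K/10$, a contradiction. ∎
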